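# A FAST EIGENVECTOR TRANSFORM FOR RIGHT DEFINITE MULTIPARAMETER EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A right definite $k$-parameter eigenvalue problem has a basis of $N=n_1\cdots n_k$ decomposable eigenvectors, and a direct expansion in this basis takes $N^2$ operations. We show that for fixed $k$ and fixed bandwidth the eigenvector matrix is, to relative accuracy $\varepsilon$, a product of sparse matrices with $O(N\log^{2k+3}(N/\varepsilon))$ nonzero entries, and that this product can be applied in polylogarithmic precision. No smoothness, separation or conditioning assumption is needed. For dense problems of equal sizes, an expansion costs as much as the application of a Kronecker product, up to logarithmic factors. Both bounds exclude precomputation, and at multiple eigenvalues they refer to a suitable eigenbasis. For unreduced banded problems a randomized algorithm builds a transform of cost $N^{1+\eta}\,\mathrm{polylog}(N/\varepsilon)$ from accurately computed eigenvectors, in time almost linear in their size. The main tool is a local interpolation theorem for polynomials with arbitrary weights on arbitrary finite sets.

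**Key words.** right definite multiparameter problem, eigenvector expansion, fast transform, butterfly algorithm, weighted polynomials

**AMS subject classifications.** 65F15, 65T50, 15A69, 41A05, 34L16

## 1. Introduction

Let $k\ge2$ be fixed. Our subject is the multiparameter eigenvalue problem

$$W_r(\lambda)x_r:=\Big(A_r-\sum_{j=1}^k\lambda_jB_{rj}\Big)x_r=0,\qquad r=1,\dots,k,\tag{1.1}$$

with real symmetric $n_r\times n_r$ matrices $A_r,B_{rj}$. We assume that it is *right definite*, that is,

$$\det\big[x_r^TB_{rj}x_r\big]_{r,j=1}^k>0\tag{1.2}$$

for all nonzero $x_1,\dots,x_k$. A point $\lambda\in\mathbb R^k$ is an *eigenvalue* if (1.1) holds with nonzero $x_r$, and then $x_1\otimes\cdots\otimes x_k$ is an *eigenvector*. The eigenvalue is *simple* if all $k$ kernels are one-dimensional.

Put $N=n_1\cdots n_k\ge2$ and $n=\max_r n_r$. By the theory of Atkinson [2] (see also [26]), the operator determinant

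$$\Delta_0=\sum_\sigma\operatorname{sgn}(\sigma)\,B_{1\sigma(1)}\otimes\cdots\otimes B_{k\sigma(k)}$$

is positive definite and $\mathbb R^N$ has a $\Delta_0$-orthonormal basis of eigenvectors. We call the matrix $Z$ of such a basis an *eigenvector matrix*. It satisfies $Z^{-1}=Z^T\Delta_0$. If the eigenvalues are simple, it is unique up to the order and signs of its columns.

For $k=2$ the eigenpairs can be obtained from the operator determinants [23], by bisection in the tridiagonal case [17], or by the continuation method of Plestenjak [22], which is the starting point of this paper. Eisenmann and Nakatsukasa [13] and Eisenmann [12] compute them by multiindex. In the method of separation of variables, however, the eigenpairs are an intermediate result. The data must still be expanded in the eigenbasis and the series must be summed, which means multiplying by $Z^T$ and by $Z$.

At the start of the homotopy in [22] the equations are decoupled and $Z$ is a Kronecker product, so these multiplications are cheap. With coupling, each of the $N$ eigenvectors has its own $k$ factors, and the direct cost is $N^2$. We ask whether the coupling really makes expansions more expensive.

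The principal case comes from Sturm–Liouville systems

$$-(p_ry_r')'+q_ry_r=\sum_{j=1}^k\lambda_ja_{rj}y_r,\qquad r=1,\dots,k.\tag{1.3}$$

We call (1.1) *banded* if all its matrices have bandwidth at most $b$, where $b\ge1$ is fixed. A banded problem is *unreduced* if no entry $(i,i+b)$ of any $W_r(\lambda)$ vanishes at an eigenvalue. Finite differences for (1.3) give irreducible tridiagonal $A_r$ and diagonal $B_{rj}$. Such problems, which include the class TBC of [17, 22], are unreduced with $b=1$.

Fast transforms are well understood for one parameter. Driscoll, Healy and Rockmore [10] and De Sa et al. [9] work in exact arithmetic, while Gu and Eisenstat [15] and Tygert [24] use the fast multipole method. For rank structured matrices, the eigenvector representation of Ou and Xia [21] has size proportional to the off-diagonal rank. On a grid with $N=n^k$ points this gives about $N^{2-1/k}$. Butterfly algorithms [18, 20] are nearly linear when a complementary low rank property holds. Candès, Demanet and Ying [5] proved that property for smooth phase functions, and Beckman, Potter and O'Neil [4] apply butterflies to Laplacian eigenfunctions. With arbitrary coefficients in (1.1) there is no smooth phase: eigenvectors may be localized and eigenvalues may be exponentially close.

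In exact arithmetic, a nearly linear operation count for tridiagonal problems of equal sizes can be assembled from known parts. The recurrences reduce $Z^Tf$ to the evaluation of one polynomial at the eigenvalues, and evaluation at fixed points is fast after precomputation [19, 25]. This route passes through numbers whose range is exponential in $n$, and it gives no useful bound on the working precision.

Let $0<\varepsilon\le1/2$ and $\ell=\log_2(N/\varepsilon)$. We write $\widetilde O$ for bounds that omit powers of $\ell$, and $\|\cdot\|$ for the Euclidean and spectral norms. We prove the following, with constants that do not depend on the entries of the matrices.

1. Every banded problem has an eigenvector matrix $Z$ such that, after precomputation, $Z$ and $Z^T$ can be applied with error $\varepsilon\|Z\|$ in $O(N\ell^{2k+3})$ operations on numbers of $O(\ell\log\ell)$ bits (Theorem 3.5).
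2. Every problem with $n_1=\dots=n_k=n$ has an eigenvector matrix that, to the same accuracy, can be stored in $\widetilde O(N)$ numbers and applied in $\widetilde O(n^{k-2+\omega})$ operations (Theorem 4.3). Here $\omega\in[2,3]$ is any exponent such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. For $k=2$ this is the cost of a matrix product, up to logarithms.
3. For unreduced banded problems and any $\eta>0$, a transform of cost $\widetilde O(N^{1+\eta})$ can be built from accurate eigenvectors by a randomized algorithm in $\widetilde O(N^{1+\eta}n)$ operations (Theorem 5.3). The list of eigenvector factors itself has length at least $Nn$.

In §2 we prove the interpolation theorem on which these results rest. Banded problems are treated in §3 and general problems in §4. In §5 we give the construction algorithm. In §6 we apply the method directly to solutions of (1.3), among them the Mathieu and Lamé functions.

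## 2. Local interpolation of weighted polynomials

In this section $X$ is any nonempty finite set and $\lambda:X\to\mathbb R^k$ is any map. For nonempty $Y\subset X$, let $P_d(Y)$ be the space of functions $\alpha\mapsto p(\lambda(\alpha))$ on $Y$, where $p$ is a polynomial of total degree at most $d$. Put $h_Y(d)=\dim P_d(Y)$. A *weighted space of type $(m,d)$* is a space

$$w_1P_d(X)+\dots+w_mP_d(X)$$

with arbitrary functions $w_i:X\to\mathbb R$. We begin with two standard facts.

**LEMMA 2.1.** *For every integer $e\ge1$ we have $h_Y(ed)\le e^kh_Y(d)$.*

*Proof.* Fix a graded monomial order. Call a monomial standard if it is not the leading monomial of a polynomial that vanishes on $\lambda(Y)$. The standard monomials of degree at most $d$ form a basis of $P_d(Y)$, and divisors of standard monomials are standard [7]. Replacing each exponent $i$ by $\lfloor i/e\rfloor$ maps the standard monomials of degree at most $ed$ to those of degree at most $d$. This map is at most $e^k$ to one. □

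**LEMMA 2.2.** *If finitely many vectors span $\mathbb R^t$, then one can select $t$ of them so that every vector is a combination of the selected ones with coefficients of modulus at most $2$. The selection takes $t^{O(1)}$ operations per vector.*

*Proof* (cf. [16]). QR factorization with column pivoting selects a basis whose determinant is within a factor $t!$ of the largest possible modulus. If a coefficient exceeds $2$ in modulus, the corresponding exchange more than doubles the determinant. There are therefore at most $\log_2t!$ exchanges. □

We call $Y$ *$d$-balanced* if $|Y'|/h_{Y'}(d)\le|Y|/h_Y(d)$ for all nonempty $Y'\subset Y$. The next lemma is a form of the radial isotropy theorem of Barthe [3] and Forster [14].

**LEMMA 2.3.** *Let $Y$ be $d$-balanced and $h=h_Y(d)$. There is a map $v:Y\to\mathbb R^h$, whose components form a basis of $P_d(Y)$, such that the unit vectors $u(\alpha)=v(\alpha)/\|v(\alpha)\|$ satisfy*

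$$\sum_{\alpha\in Y}\langle u(\alpha),y\rangle^2\le\frac{2|Y|}{h}\qquad\text{for all }\|y\|=1.\tag{2.1}$$

*Proof.* Start with any basis. No $v(\alpha)$ is zero, since $1\in P_d(Y)$. As $Y$ is balanced, a subspace of dimension $i$ contains at most $i|Y|/h$ of the $v(\alpha)$. By compactness there is $c>0$ such that the same bound holds for the number of $v(\alpha)$ at distance less than $c$ from any such subspace.

Let $T$ be invertible, with singular values $\sigma_1\ge\dots\ge\sigma_h$. Considering the span of its last $h-i$ right singular vectors, we see that at least $i|Y|/h$ indices satisfy $\|Tv(\alpha)\|\ge c\sigma_i$. Summation by parts gives

$$\Psi(T):=\sum_{\alpha\in Y}\ln\|Tv(\alpha)\|^2-\frac{|Y|}{h}\ln\det(T^TT)\ge2|Y|\ln c.$$

If $Tv$ violates (2.1) for some $y$, replace $T$ by $(I-\tfrac12yy^T)^{1/2}T$. The sum in $\Psi$ drops by more than $|Y|/h$ and the determinant is halved. Hence $\Psi$ drops by at least $(1-\ln2)|Y|/h$, which can happen only finitely often. □

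We now use a power of $\langle u(\alpha),u(\beta)\rangle$ as a window. Its role is that of the window in the nonuniform FFT [11], but it is adapted to the point set.

**LEMMA 2.4.** *Let $Y$ and $u$ be as in Lemma 2.3, and let $L\ge1$ be an integer. Let $V$ be a space of functions on $Y$ such that the products $fp$, with $f\in V$ and $p\in P_{dL}(Y)$, span a space of dimension at most $\rho h$. Then there are a set $S\subset Y$ with $|S|\le\rho h$ and numbers $|c_{\alpha\beta}|\le2$ such that*

$$f(\alpha)=\sum_{\beta\in S}c_{\alpha\beta}\langle u(\alpha),u(\beta)\rangle^Lf(\beta)\qquad(f\in V,\ \alpha\in Y).\tag{2.2}$$

*The sets $S(\alpha)=\{\beta\in S:|\langle u(\alpha),u(\beta)\rangle|\ge\frac12\}$, $\alpha\in Y$, have average size at most $8\rho$.*

*Proof.* Let $\mathcal W$ be the span of the functions $\|v\|^{-L}fp$. Lemma 2.2, applied to the point evaluations on $\mathcal W$, gives $S$ and $c_{\alpha\beta}$ with

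$$g(\alpha)=\sum_{\beta\in S}c_{\alpha\beta}g(\beta)\qquad(g\in\mathcal W,\ \alpha\in Y).$$

For fixed $\alpha$ the function $g(\beta)=f(\beta)\langle u(\alpha),u(\beta)\rangle^L$ belongs to $\mathcal W$, and $g(\alpha)=f(\alpha)$. This proves (2.2). By (2.1), each $\beta\in S$ lies in at most $8|Y|/h$ of the sets $S(\alpha)$. Thus $\sum_\alpha|S(\alpha)|\le8\rho|Y|$. □

**THEOREM 2.5.** *Let $V$ be a weighted space of type $(m,d)$, let $L\ge1$ be an integer, and put $\rho=m(L+1)^k$. There are a set $S\subset X$ with*

$$|S|\le2\rho\,(1+\ln|X|)\,h_X(d)$$

*and numbers $|c_{\alpha\beta}|\le2$, of which at most $16\rho$ are nonzero for each $\alpha$, such that*

$$\Big|f(\alpha)-\sum_{\beta\in S}c_{\alpha\beta}f(\beta)\Big|\le2^{1-L}|X|\,\max_X|f|\qquad(f\in V,\ \alpha\in X).\tag{2.3}$$

*Proof.* Let $R$ be the set of indices that have no formula (2.3) yet. Initially $R=X$. Choose a nonempty $Y\subset R$ that maximizes $|Y|/h_Y(d)$. Then $Y$ is $d$-balanced, and comparison with $R$ gives

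$$h_Y(d)\le h_X(d)\,|Y|/|R|.$$

By Lemma 2.1, the hypothesis of Lemma 2.4 holds for $V|_Y$ with the stated $\rho$. At least half of the indices $\alpha\in Y$ then have $|S(\alpha)|\le16\rho$. For each of them, dropping the terms of (2.2) outside $S(\alpha)$ gives (2.3). Remove these indices from $R$, call the remainder $R'$, and repeat.

The step from $R$ to $R'$ uses at most $2\rho h_X(d)(|R|-|R'|)/|R|$ nodes. The fractions $(|R|-|R'|)/|R|$ sum to at most $1+\ln|X|$. □

## 3. A fast transform for banded problems

Now let $X$ index the columns of an eigenvector matrix $Z$, and let $\lambda(\alpha)$ be the eigenvalue of column $\alpha$. The rows of $Z$ are indexed by the grid $\Omega=\prod_r\{1,\dots,n_r\}$. We regard row $a$ as a function $z_a$ on $X$.

**LEMMA 3.1.** *We have $h_X(d)\le\prod_r\min(n_r,d+1)$.*

*Proof.* Up to sign, the part of degree $n_r$ of $\det W_r(\lambda)$ is $\pi_r(\lambda)=\det\sum_j\lambda_jB_{rj}$. A common zero $\lambda\in\mathbb C^k\setminus\{0\}$ of the $\pi_r$ would give nonzero complex vectors $x_r$ with $\det[x_r^*B_{rj}x_r]=0$. Splitting the $x_r$ into real and imaginary parts and expanding by rows contradicts (1.2).

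Hence $\pi_1,\dots,\pi_k$ is a regular sequence, and $\mathbb R[\lambda]/(\pi_1,\dots,\pi_k)$ has the Hilbert series $\prod_r(1+t+\dots+t^{n_r-1})$. Choose a monomial basis of this quotient. By induction on the degree, every polynomial of degree at most $d$ is congruent, modulo the $\det W_r$, to a combination of basis elements of degree at most $d$. There are at most $\prod_r\min(n_r,d+1)$ of these. □

Put $J=\lceil\log_2n\rceil$, so that $J\le\ell$. For $0\le j\le J$, an *interval of level $j$* is a nonempty set $\{i2^j+1,\dots,(i+1)2^j\}\cap\{1,\dots,n_r\}$. A *box of level $j$* is a product $Q=I_1\times\dots\times I_k$ of such intervals. For $j\ge1$ it is the union of at most $2^k$ boxes of level $j-1$, its children. Put $d_Q=k2^j$. There are $\prod_r\lceil n_r2^{-j}\rceil$ boxes of level $j$, so Lemma 3.1 gives

$$\sum_Qh_X(d_Q)\le(2k+2)^k(J+1)N,\tag{3.1}$$

where the sum runs over all levels.

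**LEMMA 3.2.** *If the problem is banded and unreduced, then for every box $Q$ the rows $z_a$, $a\in Q$, lie in a weighted space of type $((2b)^k,d_Q)$.*

*Proof.* Let $I_r=\{i_0+1,\dots,i_0+s\}$, and let $y_i(\alpha)$ be the entries of the $r$th factor of column $\alpha$. For $i_0+2b<i\le i_0+s$, row $i-b$ of (1.1) expresses $\xi_iy_i$ through $y_{i-2b},\dots,y_{i-1}$, with coefficients of degree at most one in $\lambda$. Here $\xi_i$ is the entry $(i-b,i)$ of $W_r(\lambda)$.

Let $\xi$ be the product of these $\xi_i$, an empty product being $1$. By induction, each $\xi y_i$ with $i\in I_r$ is a combination of the first $\min(s,2b)$ entries $y_{i_0+t}$, with polynomial coefficients of degree at most $s$. Since $\xi$ has no zero on $X$, the $y_i$ lie in a weighted space of type $(2b,s)$ with weights $y_{i_0+t}/\xi$. Now multiply over $r$. □

We apply Theorem 2.5 to each box separately and join the results as in a butterfly algorithm [18, 20]. In contrast to a butterfly, the boxes need not share a partition of the spectrum.

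Let $\Phi$ be a matrix with rows $\varphi_a:X\to\mathbb R$, $a\in\Omega$. Suppose that each box $Q$ has a set of nodes $S_Q\subset X$. Let $X_Q$ be the set of nodes of the parent of $Q$, with $X_\Omega=X$ at level $J$. Suppose also that each box has an $X_Q\times S_Q$ matrix $C_Q$, with entries of modulus at most $2$ and at most $p\ge1$ nonzero entries per row, such that

$$\Big|\varphi_a(\alpha)-\sum_{\beta\in S_Q}(C_Q)_{\alpha\beta}\,\varphi_a(\beta)\Big|\le\delta_a\qquad(a\in Q,\ \alpha\in X_Q).\tag{3.2}$$

**ALGORITHM 1** (approximation of $\Phi^Tf$).

1) For each box $Q=\{a\}$ of level $0$, set $g_Q(\beta)=f_a\varphi_a(\beta)$ for $\beta\in S_Q$.
2) For $j=1,\dots,J$ and each box $Q$ of level $j$, set $g_Q=\sum_{Q'}C_{Q'}g_{Q'}$, where $Q'$ runs over the children of $Q$.
3) Return $C_\Omega g_\Omega$.

**LEMMA 3.3.** *Algorithm 1 computes $F^Tf$, where $F^T=F_{J+1}\cdots F_0$ is a product of matrices with at most $p|X|+(2^kp+1)\sum_Q|S_Q|$ nonzero entries in total, and*

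$$|(\Phi-F)_{a\alpha}|\le(J+1)(2p)^J\delta_a.$$

*Proof.* The factors are the $J+2$ stages of the algorithm, and the count is immediate. Let $f$ be the $a$th coordinate vector. Then $g_Q=0$ unless $a\in Q$. For the box of level $j$ that contains $a$, let $\varepsilon_j$ be the maximum of $|g_Q-\varphi_a|$ on $S_Q$, and let $\varepsilon_{J+1}$ be the error of the output. Then $\varepsilon_0=0$, and (3.2) gives $\varepsilon_{j+1}\le2p\varepsilon_j+\delta_a$. □

Degenerate problems will be handled by a limit.

**LEMMA 3.4.** *An arbitrarily small symmetric perturbation of the $A_r$ makes all eigenvalues simple. For a banded problem, an arbitrarily small symmetric perturbation of the $A_r$ within the band makes the problem unreduced.*

*Proof.* Let $\mathcal A$ be the space of admissible tuples $(A_r)$. The map $(A,\lambda)\mapsto(W(\lambda),\lambda)$ is a linear automorphism of $\mathcal A\times\mathbb R^k$. Singularity of $W_r$ is a condition of codimension one. Each of the following has codimension at least two: $W_r$ has corank at least two, in the first case; $W_r$ is singular and has a zero entry $(i,i+b)$, in the second. The offending pairs $(A,\lambda)$ therefore form an algebraic set of codimension at least $k+1$. Its projection to $\mathcal A$ has empty interior. □

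**THEOREM 3.5.** *Every banded right definite problem has an eigenvector matrix $Z$ and a product $F$ of $J+2$ matrices, with $O(N\ell^{2k+3})$ nonzero entries in total, such that*

$$\|D(Z-F)\|\le\varepsilon\|DZ\|\qquad\text{for every diagonal matrix }D.\tag{3.3}$$

*If $Ff$ or $F^Tf$ is evaluated factor by factor in floating point arithmetic with $O(\ell\log\ell)$ bits, the result is $\widehat Ff$ or $\widehat F^Tf$ for a matrix $\widehat F$ that also satisfies (3.3). The constants depend only on $k$ and $b$. If the problem is unreduced or has simple eigenvalues, then $Z$ can be any eigenvector matrix.*

*Proof.* Suppose first that the problem is unreduced. By Lemma 3.2 and Theorem 2.5, condition (3.2) holds for $\Phi=Z$ with

$$\rho=(2b)^k(L+1)^k,\qquad p=16\rho,\qquad\delta_a=2^{1-L}N\max|z_a|.$$

For $L=\lceil C\ell\log\ell\rceil$ with $C$ large, Lemma 3.3 gives

$$|(Z-F)_{a\alpha}|\le\frac{\varepsilon}{2N}\max|z_a|.\tag{3.4}$$

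Every entry of $DZ$ is at most $\|DZ\|$ in modulus, so (3.4) implies (3.3) with $\varepsilon/2$ in place of $\varepsilon$. By (3.1), the number of nonzero entries is $O(\rho^2\ell^2N)=O(N\ell^{2k+3})$.

For an arbitrary banded problem, take unreduced problems that converge to it and have the same $B_{rj}$. Their eigenvector matrices are bounded because $Z^T\Delta_0Z=I$, and their eigenvalues are bounded by (1.2). The entries of the $C_Q$ are bounded, and there are finitely many choices of node sets and sparsity patterns. Along a subsequence everything converges. The limit is an eigenvector matrix together with a factorization that satisfies (3.4).

It remains to consider rounding, in the standard model with unit roundoff $\mathbf u$. Let $M$ be the total number of nonzero entries. Rounding has the effect of a relative perturbation $O(M\mathbf u)$ of each entry of each factor. The entries in column $a$ of $|F_{J+1}|\cdots|F_0|$ are at most $(2p)^{J+1}\max|z_a|$. So for $(J+2)M\mathbf u$ small,

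$$|(\widehat F-F)_{a\alpha}|=O\big((J+2)M\mathbf u\,(2p)^{J+1}\big)\max|z_a|.$$

This is below the bound in (3.4) when $\log_2(1/\mathbf u)$ is a large multiple of $\ell\log\ell$. □

If the $B_{rj}$ are diagonal, we may take $D=\Delta_0^{1/2}$. Then (3.3) approximates the orthogonal matrix $\Delta_0^{1/2}Z$ to absolute accuracy $\varepsilon$, however ill conditioned $\Delta_0$ is. Every operator $Z\operatorname{diag}\big(\phi(\lambda(\alpha))\big)Z^{-1}$ can then be applied in $\widetilde O(N)$ operations, with error at most $3\varepsilon\max|\phi|$ in the operator norm induced by $\Delta_0$.

## 4. General right definite problems

In this section $n_1=\dots=n_k=n$ and the matrices are arbitrary. Lemma 3.2 is no longer available. Instead we show that the spectrum splits into about $2^{jk}$ nested parts, on each of which the eigenvector factors nearly lie in subspaces of dimension about $n2^{-j}$.

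Assume for now that the eigenvalues are simple. Choose $(n-1)\times n$ matrices $R_r$ such that $R_rW_r(\lambda(\alpha))$ has rank $n-1$ for all $\alpha$; a generic choice will do. Next move the points $\lambda(\alpha)$ slightly, so that

$$h_Y(d)=\min\Big(|Y|,\binom{d+k}{k}\Big)\qquad(\emptyset\ne Y\subset X,\ d\le2n).\tag{4.1}$$

This only requires finitely many nonzero polynomials in their coordinates not to vanish. Every $Y$ is then $d$-balanced for $d\le 2n$.

In the next two lemmas $\lambda(\alpha)$ denotes the moved point, and $y_r(\alpha)$ is a unit vector that spans the kernel of $R_rW_r(\lambda(\alpha))$. These vectors can be made as close as we wish to the normalized eigenvector factors. Let $V$ be the span of their $kn$ components, regarded as functions of $\alpha$.

**LEMMA 4.1.** *For every nonempty $Y\subset X$ and $d=2^j$ with $0\le j\le J$, the space $V|_Y$ satisfies the hypothesis of Lemma 2.4 with $\rho=\rho_j:=CL^kn2^{-j}$, where $C$ depends only on $k$.*

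*Proof.* Fix $r$ and put $t=dL$. Map each row vector $q$ of $n$ polynomials of degree at most $t$ to the function $q(\lambda(\alpha))y_r(\alpha)$. The kernel of this map contains $q'R_rW_r$ for every polynomial row vector $q'$ of degree at most $t-1$. The map $q'\mapsto q'R_rW_r$ is injective, because $R_rW_r$ has full row rank. So the image has dimension at most

$$n\binom{t+k}{k}-(n-1)\binom{t+k-1}{k}=O(t^k+nt^{k-1})=O(L^knd^{k-1}).$$

Sum over $r$. The total dimension is also at most $|Y|$, and the claim follows from (4.1). □

**LEMMA 4.2.** *Let $L=O(\ell)$ and $\emptyset\ne Y\subset X$. There is a forest with levels $0,\dots,J+1$, whose leaves lie at level $J+1$ and form at least half of $Y$, with the following properties for $0\le j\le J$.*

(i) *Level $j$ has $\widetilde O(2^{jk})$ vertices.*

(ii) *Each vertex $\gamma$ of level $j$ has subspaces $E_{\gamma r}\subset\mathbb R^n$ of dimension $\widetilde O(n2^{-j})$ such that $\operatorname{dist}(y_r(\alpha),E_{\gamma r})\le2^{1-L/2}N$ for all $r$ and all leaves $\alpha$ below $\gamma$.*

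*Proof.* For each $j$ apply Lemma 2.4 with $d=2^j$, and obtain $u_j$, $S_j$ and $S_j(\alpha)$. Let $T_{J+1}$ consist of those $\alpha$ for which $|S_j(\alpha)|\le16(J+1)\rho_j$ for all $j$. By Markov's inequality it contains at least half of $Y$.

Define the pseudometrics

$$\angle_j(\alpha,\beta)=\arccos|\langle u_j(\alpha),u_j(\beta)\rangle|,\qquad\mathrm d_j=\max_{i\le j}\angle_i,$$

and put $\theta=\pi/(12(J+1))$. For $j=J,\dots,0$, let $T_j$ be a maximal subset of $T_{j+1}$ whose points have mutual $\mathrm d_j$-distance greater than $\theta$. Give each element of $T_{j+1}$ a parent in $T_j$ at $\mathrm d_j$-distance at most $\theta$.

For (i) we use entrywise powers, as in Alon [1]. Let $e=\lceil2\theta^{-2}\ln N\rceil$. The matrix with entries

$$\prod_{i\le j}\langle u_i(\gamma),u_i(\gamma')\rangle^e,\qquad\gamma,\gamma'\in T_j,$$

has unit diagonal, and its other entries have modulus at most $\cos^e\theta\le1/N$. It is therefore nonsingular. After a scaling of its columns, its rows lie in $P_{2^{j+1}e}(T_j)$. Hence $|T_j|\le(2^{j+1}e+1)^k$.

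For (ii), let $E_{\gamma r}$ be the span of the $y_r(\beta)$ with $\beta\in S_j(\gamma)$. A leaf $\alpha$ below $\gamma$ satisfies $\angle_j(\alpha,\gamma)\le(J+1)\theta=\pi/12$. If $\beta\in S_j\setminus S_j(\gamma)$, then $\angle_j(\gamma,\beta)>\pi/3$, and so $\angle_j(\alpha,\beta)>\pi/4$. Apply (2.2) to each component of $y_r$. The terms outside $S_j(\gamma)$ have total norm at most $2N\,2^{-L/2}$. □

**THEOREM 4.3.** *Every right definite problem with $n_1=\dots=n_k=n$ has an eigenvector matrix $Z$ and a matrix $F$ with $\|Z-F\|\le\varepsilon\|Z\|$ such that $F$ is described by $\widetilde O(n^k)$ numbers and both $F$ and $F^T$ can be applied in $\widetilde O(n^{k-2+\omega})$ operations. If the eigenvalues are simple, then $Z$ can be any eigenvector matrix.*

*Proof.* Let the eigenvalues be simple. Apply Lemma 4.2 to $X$, then to the remaining indices, and so on. This gives $O(\ell)$ forests whose leaves partition $X$. Let the columns of $U_{\gamma r}$ be an orthonormal basis of $E_{\gamma r}$. Given $f$, compute

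$$f_\gamma=\Big(\bigotimes_rU_{\gamma r}^T\Big)f\quad\text{at a root},\qquad f_{\gamma'}=\Big(\bigotimes_rU_{\gamma'r}^TU_{\gamma r}\Big)f_\gamma\quad\text{at a child }\gamma'\text{ of }\gamma,$$

down to level $J$. At a leaf $\alpha$ with parent $\gamma$, return $\langle\bigotimes_rU_{\gamma r}^Ty_r(\alpha),f_\gamma\rangle$ multiplied by the norm of column $\alpha$ of $Z$.

This defines $F^Tf$. Apart from that norm, column $\alpha$ of $F$ is $\bigotimes_r\Pi_{0r}\cdots\Pi_{Jr}y_r(\alpha)$, where the $\Pi_{jr}$ are the orthogonal projectors onto the subspaces of the ancestors of $\alpha$. Each factor is within $(J+1)2^{1-L/2}N$ of $y_r(\alpha)$. A suitable $L=O(\ell)$ and a sufficiently small movement of the points give $\|Z-F\|\le\varepsilon\|Z\|$.

A Kronecker product of $k$ matrices with at most $t$ rows and columns takes $kt^2$ numbers to store and $O(t^{k-2+\omega})$ operations to apply. Level $j$ has $\widetilde O(2^{jk})$ such products, with $t=\widetilde O(n2^{-j})$. Since $k\ge2$ and $\omega\ge2$, it needs $\widetilde O(n^k)$ numbers and $\widetilde O(n^{k-2+\omega})$ operations. Each leaf costs $\widetilde O(1)$. The transposed steps, taken in reverse order, apply $F$.

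All stored numbers are bounded by $\max(1,\|Z\|)$. Problems with multiple eigenvalues therefore follow from Lemma 3.4 by the limit argument used for Theorem 3.5. □

## 5. Construction of the transform

The preceding proofs use dense matrices of order up to $N$, and we do not estimate their cost. For unreduced banded problems we now give a cheap construction, at the price of a factor $N^\eta$. It reads only the eigenvectors. We count exact real operations, including square roots, comparisons and Gaussian samples.

Let $x_r(\alpha)$ be the unit factors of an eigenbasis, and let $Z_0$ have the columns $\bigotimes_rx_r(\alpha)$. It differs from $Z$ by a scaling of the columns, so Lemma 3.2 holds for it. The input consists of vectors $\tilde x_r(\alpha)$ of norm at most one with $\|\tilde x_r(\alpha)-x_r(\alpha)\|\le\delta_0$. Their products form a matrix $\widetilde Z_0$. Fix $\tau\in(0,1)$ and put

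$$\delta=2^{-C_1\ell^2},\quad\nu=\lceil N^\tau\rceil,\quad p=\nu\lceil5\log_2(1/\delta)\rceil,\quad s=\lceil C_2p\ell\rceil,\quad q=\lceil C_2\ell\rceil,\quad\delta_0=2^{-C_3\ell^2},$$

where $C_1,C_2,C_3$ are large constants, chosen in this order.

We first shorten the vectors. Let $G_r$ be an $s\times n_r$ matrix with independent centered Gaussian entries of variance $9/(16s)$. The singular values of a standard Gaussian $s\times t$ matrix, $t\le s$, lie within $\sqrt t+\zeta$ of $\sqrt s$, except with probability at most $2e^{-\zeta^2/2}$ [8]. A union bound shows that the following holds with probability at least $1-1/(2N)$. For every $r$, every interval $I$ of any level, and any $p+1$ or fewer of the vectors $x_r(\alpha)|_I$ and $\tilde x_r(\alpha)|_I$, extended by zero, $G_r$ multiplies norms on their span by a factor in $[\frac12,1]$.

For a box $Q=I_1\times\dots\times I_k$ define

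$$\psi(\alpha)=\bigotimes_rG_r\big(\tilde x_r(\alpha)|_{I_r}\big)\in\mathbb R^{s^k},$$

and define $\psi^\circ(\alpha)$ in the same way from the exact factors. These vectors have norm at most one and differ by at most $k\delta_0$. A combination of at most $p+1$ vectors $\psi(\alpha)$ has norm at least $2^{-k}$ times that of the same combination of the columns of $\widetilde Z_0$, restricted to $Q$.

The following procedure combines Gram–Schmidt deflation with hashing by random hyperplanes [6].

**ALGORITHM 2** (interpolation formulas on a set $Y$).

*Initialization.* Set $R=Y$, $T=\emptyset$ and $\Pi=I$.

*Main loop.* Repeat:

1) Move to $T$ every $\alpha\in R$ with $\|\Pi\psi(\alpha)\|\le\delta$. If $R=\emptyset$, leave the loop.
2) Draw a standard Gaussian $q\times s^k$ matrix $H$, and put $y(\alpha)=H\Pi\psi(\alpha)/\|\Pi\psi(\alpha)\|$ for $\alpha\in R$. Call $\alpha$ *clear* if all entries of $y(\alpha)$ have modulus in $[1/(8q),q]$. Redraw until $\|H\|_F^2\le4qs^k$ and at least half of $R$ is clear.
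3) Group the clear indices by the sign pattern of $y(\alpha)$, identifying opposite patterns.
4) If some group has more than $|Y|/\nu$ elements, pick $\gamma$ in it and replace $\Pi$ by the orthogonal projector with kernel $\ker\Pi+\operatorname{span}\psi(\gamma)$ (a *deflation*). Otherwise declare each group a child of $Y$ and remove all clear indices from $R$ (a *split*).

*Output.* Apply Lemma 2.2 to the vectors $(I-\Pi)\psi(\alpha)$, $\alpha\in T$, to obtain nodes and coefficients for $T$. Then run the algorithm on every child.

We treat the boxes from level $J$ down to level $0$. For each box we start with $Y=X_Q$, and we collect all nodes in $S_Q$ and all coefficients in $C_Q$. A child has at most $|Y|/\nu$ elements, so the recursion depth is at most $1/\tau$.

**LEMMA 5.1.** *With probability at least $1-1/N$, the $G_r$ have the property above, every execution of step 2 needs $O(\ell)$ draws, and every call makes at most $p$ deflations and $\ell$ splits. In that case (3.2) holds for $\widetilde Z_0$, with at most $\min(p,N)$ terms per row and $\delta_a=2^k(2N+1)\delta$.*

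*Proof.* An index fails to be clear with probability at most $1/4$. By Markov's inequality, a draw is accepted with probability at least $1/4$. Every pass leads to the removal of an index from $R$, so there are $N^{O(1)}$ passes in all.

If the cosine of the angle between two vectors has modulus at most $1/2$, then they receive equal or opposite patterns with probability at most $2(2/3)^q$. So with probability at least $1-1/(2N)$, every pass needs $O(\ell)$ draws and no such pair is ever placed in one group.

A deflation then multiplies $\|\Pi\psi(\alpha)\|$ by at most $\sqrt3/2$ for more than $|Y|/\nu$ indices. Since $(\sqrt3/2)^5<1/2$, this happens to one index at most $\lceil5\log_2(1/\delta)\rceil$ times. Hence there are at most $p$ deflations, and $\dim\ker\Pi\le p$. Each split at least halves $R$, which bounds the number of splits.

The kernel of $\Pi$ only grows. At the end of the loop, every $\alpha\in T$ therefore satisfies

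$$\Big\|\psi(\alpha)-\sum_\beta c_{\alpha\beta}\psi(\beta)\Big\|=\Big\|\Pi\psi(\alpha)-\sum_\beta c_{\alpha\beta}\Pi\psi(\beta)\Big\|\le(2N+1)\delta.$$

At most $p+1$ vectors occur, so the property of the $G_r$ gives (3.2). □

It remains to bound the number of nodes. Only here do we use that the data are eigenvectors.

**LEMMA 5.2.** *In the event of Lemma 5.1, the number of calls for a box $Q$ is $\widetilde O(h_X(d_Q))$. The power of $\ell$ depends on $k$, $b$ and $\tau$.*

*Proof.* A set $Y$ at depth $t\ge1$ has a chain of ancestors $X_Q=Y_0\supset Y_1\supset\dots\supset Y_t=Y$. Its *label* records, for each $i$, the number of the split of $Y_{i-1}$ that created $Y_i$. There are at most $\ell^t$ labels, so it is enough to count the sets of one depth and one label.

For each such set choose $\alpha_Y\in Y$, and let $M_i^Y$ be the matrix $H\Pi$ of the split that created $Y_i$. Then

$$\|M_i^Y\|\le\Gamma:=2(qs^k)^{1/2},\qquad\|M_i^Y\psi(\alpha_Y)\|\ge\delta/(8q).$$

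Let $Y\ne Y'$, and let $i$ be the first index with $Y_i\ne Y_i'$. The labels agree, so $M_{i'}^Y=M_{i'}^{Y'}$ for $i'\le i$. In the split that created $Y_i$ and $Y_i'$, the vectors $y=y(\alpha_Y)$ and $y'=y(\alpha_{Y'})$ have a coordinate where their signs agree and one where they differ. Both indices are clear, and therefore

$$|\langle y,y'\rangle|\le\|y\|\|y'\|-\frac1{32q^2}\le(1-2\kappa)\|y\|\|y'\|,\qquad\kappa=\frac1{64q^5}.$$

For $C_3$ large we may replace $\psi$ by $\psi^\circ$ in these bounds, provided that we replace $\delta/(8q)$ by $\delta/(16q)$ and $2\kappa$ by $\kappa$.

Put $\Theta=16q\Gamma/\delta$ and $\Lambda=\lceil\kappa^{-1}\ln(\Theta^2N)\rceil=\widetilde O(1)$. Consider the matrix

$$K_{YY'}=\prod_{i=1}^t\left(\frac{\langle M_i^Y\psi^\circ(\alpha_Y),\,M_i^Y\psi^\circ(\alpha_{Y'})\rangle}{\|M_i^Y\psi^\circ(\alpha_Y)\|\;\|M_i^{Y'}\psi^\circ(\alpha_{Y'})\|}\right)^{\Lambda^{t+1-i}}.$$

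Its diagonal entries are $1$. If $Y$ and $Y'$ first differ at $i$, then the quotients have modulus at most $1$ before $i$, at most $1-\kappa$ at $i$, and at most $\Theta$ after $i$. Thus

$$|K_{YY'}|\le\exp\big(-\Lambda^{t-i}(\kappa\Lambda-2\ln\Theta)\big)\le1/N.$$

The sets are disjoint, so $K$ has order at most $N$ and is nonsingular.

After a scaling of rows and columns, row $Y$ of $K$ consists of the values of one form of degree $e=\Lambda+\dots+\Lambda^t$ at the vectors $\psi^\circ(\alpha_{Y'})$. By Lemma 3.2, the components of $\psi^\circ$ lie in a weighted space of type $(m,d_Q)$ with $m=(2b)^k$. Forms of degree $e$ in them lie in a weighted space of type $((e+1)^m,ed_Q)$. By Lemma 2.1, the order of $K$ is at most $(e+1)^me^kh_X(d_Q)$. □

**THEOREM 5.3.** *Fix $\eta>0$, and let (1.1) be right definite, banded and unreduced. Suppose that the unit factors of an eigenbasis are given with error at most $2^{-C\ell^2}$, where $C=C(k,b,\eta)$. Then, with probability at least $1-1/N$, the construction above takes $\widetilde O(N^{1+\eta}n)$ operations and yields a product $F$ of $J+2$ matrices, with $\widetilde O(N^{1+\eta})$ nonzero entries in total, such that $\|Z_0-F\|\le\varepsilon$. The omitted powers of $\ell$ depend on $k$, $b$ and $\eta$.*

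*Proof.* By Lemmas 3.3 and 5.1, the entries of $\widetilde Z_0-F$ have modulus at most $(J+1)(2N)^J2^k(2N+1)\delta$. This is below $\varepsilon/(2N)$ for $C_1$ large. Also $\|Z_0-\widetilde Z_0\|\le k\sqrt N\delta_0\le\varepsilon/2$.

Each call contributes at most $p$ nodes. Lemma 5.2 and (3.1) give $\sum_Q|S_Q|=\widetilde O(pN)$, and hence $\sum_Q|X_Q|=\widetilde O(pN)$. The factors therefore have $\widetilde O(p^2N)$ nonzero entries.

All vectors $G_r(\tilde x_r(\alpha)|_I)$ together cost $\widetilde O(sNn)$ operations. An index of $X_Q$ takes part in at most $1+1/\tau$ calls, and each call costs $(ps\ell)^{O(k)}$ operations per index. Since $p$ and $s$ are $\widetilde O(N^\tau)$, it is enough to take $\tau$ to be a small multiple of $\min(\eta,1)/k$. □

For $n_1=\dots=n_k$ and $\eta<1-1/k$, the whole precomputation has a smaller exponent in $N$ than one direct multiplication by $Z$.

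## 6. Example: Sturm–Liouville systems

The method also applies to exact solutions of (1.3). Let the equations be posed on $[0,1]$, with $p_r>0$, and let $p_r$, $1/p_r$, $q_r$ and $a_{rj}$ be measurable and bounded by a constant $K$. For each $r$ take points $t_{r1}<\dots<t_{rn}$ in $[0,1]$, $n\ge2$, with consecutive gaps at most $K/n$. Let $X$ index $M$ tuples of real solutions $y_r(\alpha,\cdot)$ with $\max_t|y_r(\alpha,t)|\le1$ and $|\lambda_j(\alpha)|\le Kn^2$. In this section $\ell=\log_2(nM/\varepsilon)$, and constants depend on $k$ and $K$.

**THEOREM 6.1.** *The $n^k\times M$ matrix with entries $\Phi_{a\alpha}=\prod_ry_r(\alpha,t_{ra_r})$ is within $\varepsilon$ in norm of a product of $J+2$ matrices with $\widetilde O(n^k+M)$ nonzero entries in total.*

*Proof.* Put $v=(y_r,\,p_ry_r'/n)$. On every interval of length $1/n$ the continuous function $p_ry_r'$ has modulus at most $2Kn$ somewhere, for otherwise $y_r$ would change by more than $2$. Its derivative is $O(n^2)$. Hence $v=O(1)$ everywhere.

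The vector $v$ solves a first order linear system whose matrix has norm $O(n)$ on the complex polydisc $|\lambda_j|\le2Kn^2$. Across the points of an interval of level $j$, the fundamental matrix is therefore holomorphic in $\lambda$ and bounded by $e^{O(2^j)}$ on this polydisc. So for $a$ in a box $Q$ of level $j$,

$$\Phi_{a\alpha}=\sum_{i=1}^{2^k}w_i(\alpha)E_{ai}(\lambda(\alpha)),$$

where $w_i=O(1)$ and the $E_{ai}$ are holomorphic and bounded by $e^{O(2^j)}$.

Truncating the Taylor series of $E_{ai}$ at total degree $d$ changes its values at the $\lambda(\alpha)$ by at most $2^{-d}e^{O(2^j)}$. The rows in $Q$ are thus uniformly within $2^{-L}$ of a weighted space of type $(2^k,d)$ with $d=O(2^j+L)$. Theorem 2.5 gives (3.2) with $\rho=2^k(L+1)^k$, $p=16\rho$ and $\delta_a=(4M+32\rho+1)2^{-L}$. Since $h_X(d)\le(d+1)^k$, Lemma 3.3 with $L=O(\ell\log\ell)$ completes the proof. □

For instance, the vibration modes of a fixed elliptic membrane are products of solutions of the Mathieu system

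$$y_1''+(\lambda_1-2\lambda_2\cos2t)\,y_1=0,\qquad y_2''-(\lambda_1-2\lambda_2\cosh2t)\,y_2=0.$$

The lowest $M$ modes have $\lambda=O(M)$. After precomputation, a series in these modes can therefore be summed on a uniform grid of $O(M)$ points in elliptic coordinates in $\widetilde O(M)$ operations. In the same way, Lamé's equation in Jacobian form gives a transform of cost $\widetilde O(n^2)$ for the sphero-conal harmonics of degree at most $n$.

All our bounds are asymptotic. We have not optimized the powers of $\ell$, and we make no claim about the size at which the transforms overtake direct multiplication.
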